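# Sharp Worst-Case Guarantees for Locally Normalized Small-Gain Certificates in Lossless Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic small-gain certificates for grid-forming inverter networks depend on normalization weights, and the weights that make them exact require global data. This paper determines what can be guaranteed when each node computes its weights from data within $r$ hops. We study the voltage subsystem of a lossless, reciprocal, droop-controlled network with known topology and positive local damping. It is stable exactly when a coupling ratio $\rho$ is below one, and we seek the largest $\beta$ for which every network with $\rho<\beta$ is certified. For the certificate that checks only two-node cycles, which suffices under reciprocity, the optimal worst-case value is $\cos(\pi/(r+2))$ over radial networks. Over networks of maximum degree $\Delta$ it is an explicit quantity that rises from $1/\Delta$ toward $2\sqrt{\Delta-1}/\Delta$. The weights are computed in $r$ rounds of scalar messages, and no stability test of any form has a better guarantee from the same data. For each individual topology of girth above $2r+2$, a concave program gives the optimal value. If all directed cycles are checked and $\Delta\ge3$, a power law with an explicit exponent is optimal at one hop, and the degree-$\Delta$ value is retained up to $O(r^{-3}\log^3r)$ at larger radii. Without a degree bound, the longer cycles can remove every guarantee, even on planar networks.

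## 1 Introduction

In an inverter-dominated grid, the party that certifies small-signal stability seldom knows every controller. Certificates are therefore assembled from local conditions, and they reject some stable networks. A rejection is informative only if one knows how far from instability a rejected network can be.

Node-level conditions for lossless droop-controlled networks are given in [2], [3]. Line-level conditions, in which each bus divides a droop budget among its lines, appear in [4]. An exact centralized criterion and local relaxations of it are derived in [5], and the conservatism caused by restricted nodal reports is studied in [6]. Closest to this paper is the work of Rathnayake and Geng [1], who bound products of node-to-node gains along cycles and paths. Their gains contain normalization weights that convert sums into maxima; related constructions appear in [7], [8]. They show that proportional weights minimize their node-level index. They also observe that weights built from a Perron vector make the cycle certificate exact, but need the whole network.

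This paper asks what lies between these two choices: *which stability margin can be guaranteed by weights computed within $r$ hops, and which weights achieve it?* We measure the margin by a coupling ratio $\rho$, which is below one exactly for stable voltage dynamics. A weight rule has *level* $\beta$ if it certifies every network with $\rho<\beta$. Among the power-law weights of [1], only the uniform ones have a positive worst-case level, namely $1/\Delta$ at maximum degree $\Delta$.

We answer the question for lossless reciprocal networks of known topology. When only two-node cycles are checked, we obtain the optimal level for every topology of girth above $2r+2$. We also obtain the exact worst-case level over radial, degree-bounded, and sparse meshed networks, with no condition on girth. Each matching upper bound holds for all tests that use the same data.

The key idea is to let each node reserve for every line the damping that the branch behind it consumes up to a given depth, and then to average over depths. Several ingredients are borrowed.

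- The two-node condition is the subnormal labeling bound of Lu and Man [10].
- The branch recursion is the variance recursion of Gaussian belief propagation [11].
- The duality between partitions of unity and local spectral radii is a finite, quantitative form of the link between Property A and operator norm localization [12], [13].
- Sine profiles and spectral radii of tree balls come from Alon–Boppana arguments [14], [15].
- The case $r=0$ is essentially Friedland's bound for the Perron root [9].

To our knowledge, the optimal rules and levels for $r\ge1$ are new.

A further contribution concerns the longer cycles checked in [1]. At bounded degree, they cost nothing in the worst case at one hop and only a lower-order term at large radius. At unbounded degree they can cost everything.

Section 2 introduces the model and the problem. Section 3 presents the optimal rules, and Section 4 treats longer cycles. Section 5 gives numerical values, and Section 6 concludes. The Appendix contains the proofs of the theorems.

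## 2 Modeling and Problem Statement

### 2.1 Network and Node Model

*Notation:* The topology $\mathcal G=(\mathcal V,\mathcal E)$ is a finite connected simple graph with at least two nodes. Its edges are called lines, and $\mathcal N_i$ is the neighbor set of node $i$. For a line $e$, the ball $\mathcal B_r(e)$ consists of the nodes within distance $r$ of an endpoint of $e$. A *weighting* of $\mathcal G$ is a symmetric matrix $\boldsymbol W$ that is positive on lines and zero elsewhere. Its largest eigenvalue is $\rho(\boldsymbol W)$, and $\boldsymbol W_e$ is its principal submatrix on $\mathcal B_r(e)$.

Node $i$ is a droop-controlled inverter with voltage droop gain $k_{\mathrm Q_i}>0$, filter time constant $\tau_{\mathrm Q_i}>0$, and equilibrium voltage $V_i>0$. The lines are lossless, with susceptance magnitudes $b_{ik}>0$, and the self-susceptances satisfy $|B_{ii}|\ge\sum_kb_{ik}$. Under small-angle decoupling, the voltage subsystem of [1] can be written as

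$$
\delta\dot V_i=\frac{k_{\mathrm Q_i}V_i}{\tau_{\mathrm Q_i}}\Big(-d_i\,\delta V_i+\sum_{k\in\mathcal N_i}b_{ik}\,\delta V_k\Big),\qquad
d_i:=\frac1{k_{\mathrm Q_i}V_i}+2|B_{ii}|-\sum_{k\in\mathcal N_i}b_{ik}\frac{V_k}{V_i}.
\tag{1}
$$

**Assumption 1** (Reciprocity and local damping). *For every line $b_{ik}=b_{ki}$, and for every node $d_i>0$.*

The second condition is necessary for stability and is also imposed in [1]. A *network on $\mathcal G$* is any choice of the above data satisfying Assumption 1. Its *coupling ratio* is

$$
\rho:=\rho(\boldsymbol S),\qquad S_{ik}:=b_{ik}/\sqrt{d_id_k}.
$$

The state matrix of (1) is similar to a symmetric matrix congruent to $\boldsymbol S-\boldsymbol I$. Hence (1) is exponentially stable if and only if $\rho<1$. At fixed damping, the couplings can grow by any factor below $1/\rho$ without loss of stability.

All examples in this paper have no shunts and zero line angles, so the decoupling is exact for them. Any positive voltage profile is then an equilibrium for suitable setpoints. By adjusting $k_{\mathrm Q_i}$ alone, $d_i$ can be given any positive value satisfying

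$$
d_i>\sum_{k\in\mathcal N_i}b_{ik}\,(2-V_k/V_i).
\tag{2}
$$

### 2.2 Gains and Certificates

For normalization weights $\zeta_{ik}>0$ with $\sum_{k\in\mathcal N_i}\zeta_{ik}=1$, the gains of [1] are $\gamma_{ik}=b_{ik}/(d_i\zeta_{ik})$. Their product around a directed cycle equals the product of the ratios $S_{ik}/\zeta_{ik}$.

**Definition 1** (Cycle and line certificates). The *cycle certificate* holds if $\prod S_{ik}<\prod\zeta_{ik}$ around every simple directed cycle, including those with two nodes. The *line certificate* holds if

$$
S_{ik}^2<\zeta_{ik}\zeta_{ki}\qquad\text{for every }\{i,k\}\in\mathcal E.
\tag{3}
$$

The cycle certificate is the single-cluster certificate of [1], and every cluster certificate of [1] implies it. On a tree, the cycle and line certificates coincide.

We also allow nonnegative weights with $\sum_k\zeta_{ik}\le1$. If such weights pass either certificate, they are positive, and dividing them by their sum at each node preserves the certificate.

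The line certificate already implies stability [10]. Indeed, if $\boldsymbol y>0$ is a unit Perron vector of $\boldsymbol S$, then (3) gives

$$
\rho=\sum_{\{i,k\}\in\mathcal E}2S_{ik}y_iy_k<\sum_{\{i,k\}\in\mathcal E}\big(\zeta_{ik}y_i^2+\zeta_{ki}y_k^2\big)\le1 .
$$

Conversely, the global weights $\zeta_{ik}=S_{ik}y_k/(\rho y_i)$ pass both certificates whenever $\rho<1$.

### 2.3 Radius and Level

**Definition 2** (Local rules and tests). The *record* of node $j$ consists of $k_{\mathrm Q_j}$, $\tau_{\mathrm Q_j}$, $V_j$, $B_{jj}$, and the pairs $(b_{jl},V_l)$ for $l\in\mathcal N_j$.

A *rule of radius $r$* computes the weights of each node $i$ from the records within distance $r$ of $i$. It has *line level* $\beta$ if the line certificate holds for every network on $\mathcal G$ with $\rho<\beta$. *Cycle level* is defined in the same way.

A *test of radius $r$* lets each line $e$ accept or reject as an arbitrary function of the records in $\mathcal B_r(e)$, in such a way that acceptance by all lines implies $\rho<1$. It has *level* $\beta$ if all lines accept whenever $\rho<\beta$.

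Rules and tests may depend on $\mathcal G$ and on the node labels. The suprema of the achievable levels satisfy

$$
\beta_r^{\rm cyc}(\mathcal G)\le\beta_r^{\rm line}(\mathcal G)\le\beta_r^{\rm test}(\mathcal G).
$$

The power-law weights $\zeta_{ik}\propto b_{ik}^x$, $x\ge0$, of [1] have radius zero. Since $S_{ik}\le\rho$, the uniform weights ($x=0$) have cycle level $1/\Delta$ when all degrees are at most $\Delta$. The other options carry no such guarantee.

**Proposition 1** (Choices without a positive level).

1. *On the path with four nodes, no power law with $x>0$ has a positive line level.*
2. *For every topology and every partition into at least two clusters, there are networks with arbitrarily small $\rho$ that fail the cluster certificate of [1] for all weights.*

**Proof.** For the first claim, take $b_{12}=b_{34}=1$, $b_{23}=\varepsilon<1$, $V_2=V_3=1$, and $V_1=V_4=2$. (If $x\ge1$, any $V_1=V_4>1$ will do.) By (2), we may set $d_2=d_3=\varepsilon+\varepsilon^{1-x}$. Then $S_{23}=\zeta_{23}=\zeta_{32}=\varepsilon^x/(1+\varepsilon^x)$, so (3) fails. As $d_1,d_4\to\infty$, we have $\rho\to S_{23}$, which is arbitrarily small.

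For the second claim, note that the cluster certificate requires $\gamma_{ik}<1$ on every line between two clusters. On one such line take $b_{ik}=1$ and $V_k>V_i$. If the other lines at $i$ are weak enough, (2) allows $d_i=1$, so $\gamma_{ik}\ge1$. Letting all other $d_j$ tend to infinity gives $\rho\to0$. $\square$

## 3 Optimal Local Normalization

### 3.1 The Optimal Level of a Given Topology

Let each node $i$ choose a probability vector $\omega_i$ on the lines $e$ for which $i\in\mathcal B_r(e)$. Define

$$
\beta_r(\mathcal G):=\max_{\omega}\ \min_{\{i,k\}\in\mathcal E}\ \sum_{e\in\mathcal E}\sqrt{\omega_i(e)\,\omega_k(e)}\ >0 .
\tag{4}
$$

This is a concave maximization that involves only the topology.

**Theorem 1** (Optimal level). *For networks satisfying Assumption 1 and every $r\ge0$, the following hold.*

*(i) For every $\mathcal G$, with the infimum taken over its weightings,*

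$$
\beta_r^{\rm test}(\mathcal G)=\beta_r(\mathcal G)=\inf_{\boldsymbol W}\ \max_{e\in\mathcal E}\ \frac{\rho(\boldsymbol W_e)}{\rho(\boldsymbol W)} .
\tag{5}
$$

*(ii) If the girth of $\mathcal G$ exceeds $2r+2$, then $\beta_r^{\rm line}(\mathcal G)=\beta_r(\mathcal G)$. If $\mathcal G$ is a tree, then also $\beta_r^{\rm cyc}(\mathcal G)=\beta_r(\mathcal G)$.*

*(iii) For every $\mathcal G$, $\beta_{2r+1}^{\rm line}(\mathcal G)\ge\beta_r(\mathcal G)$.*

The proof is in Section 7.2. A test may pool the data of both ends of a line, whereas under a rule each end commits to its weights alone. Part (ii) shows that, in the absence of short cycles, this restriction does not lower the level.

### 3.2 Explicit Rules and Sharp Constants

Fix a target level $\beta>0$ and put $\hat{\boldsymbol S}:=\boldsymbol S/\beta$. The nodes run the recursion

$$
m^0_{ik}:=0,\qquad
\alpha_i^t:=1-\sum_{l\in\mathcal N_i}m^t_{il},\qquad
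a^t_{ik}:=\alpha_i^t+m^t_{ik},\qquad
m^{t+1}_{ik}:=\frac{\hat S_{ik}^2}{a^t_{ki}} .
\tag{6}
$$

Here $m^t_{ik}$ is the fraction of the damping of node $i$ consumed by the branch of depth $t$ through $k$, and $\alpha^t_i$ is the remainder. In each round, node $k$ sends the single number $d_ka^t_{ki}$ to node $i$. Thus the quantities with index $t$ at node $i$ depend only on records within distance $t$.

Given $\vartheta\in(0,\pi/(r+2)]$ and shares $c_{ik}\ge0$ with $\sum_kc_{ik}\le1$, set

$$
\zeta_{ik}:=\sum_{t=0}^r\varphi_t^2\,\big(m^t_{ik}+c_{ik}\,\alpha^t_i\big),
\qquad
\varphi_t:=\frac{\sin((t+1)\vartheta)}{\big(\sum_{j=0}^r\sin^2((j+1)\vartheta)\big)^{1/2}} .
\tag{7}
$$

A node whose computation involves a nonpositive remainder uses uniform weights instead. By Lemma 1 in the Appendix, this never happens when $\rho<\beta$.

For an integer $\Delta\ge2$, put $q:=\Delta-1$. Let $\vartheta_r$ be the smallest positive root of the first equation below, and define $\bar\beta_r(\Delta)$ by the second:

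$$
\sqrt q\,\sin((r+2)\vartheta)=\sin((r+1)\vartheta),
\qquad
\bar\beta_r(\Delta):=\frac{2\sqrt q}{\Delta}\cos\vartheta_r .
\tag{8}
$$

Comparing the two sides near $0$ and at $\pi/(r+2)$ shows that $0<\vartheta_r<\pi/(r+2)$. In particular,

$$
\bar\beta_0(\Delta)=\frac1\Delta,\qquad
\bar\beta_1(\Delta)=\frac{1+\sqrt{4\Delta-3}}{2\Delta},\qquad
\lim_{r\to\infty}\bar\beta_r(\Delta)=\frac{2\sqrt{\Delta-1}}{\Delta}.
$$

For an integer $\nu\ge1$, call $\mathcal G$ *$\nu$-sparse* if each line can be assigned to one of its endpoints so that no node receives more than $\nu$ lines. Trees are $1$-sparse.

**Theorem 2** (Sharp worst-case levels). *For networks satisfying Assumption 1 and every $r\ge0$, the following hold.*

*(i) Suppose all degrees are at most $\Delta$. Rule (7) with $\vartheta=\vartheta_r$ and $c_{ik}=1/\Delta$ has line level $\beta$ for every target $\beta\le\bar\beta_r(\Delta)$. Some $\Delta$-regular topology has $\beta_r^{\rm test}=\bar\beta_r(\Delta)$.*

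*(ii) Suppose $\mathcal G$ is $\nu$-sparse. Let $c_{ik}=1/\nu$ if $\{i,k\}$ is assigned to $i$, and $c_{ik}=0$ otherwise. Rule (7) with $\vartheta=\pi/(r+2)$ has line level $\beta$ for every target*

$$
\beta<\frac1{\sqrt\nu}\cos\frac{\pi}{r+2}.
$$

*The right-hand side is the infimum of $\beta_r^{\rm test}$ over $\nu$-sparse topologies. For $\nu=1$ it is already the infimum over trees.*

The proof is in Section 7.3. Since the two certificates coincide on trees, we obtain the following statement about the cycle certificate of [1].

**Corollary 1** (Radial networks). *The infimum of $\beta_r^{\rm cyc}$ over all trees is $\cos(\pi/(r+2))$.*

### 3.3 Interpretation

In Theorem 2(ii), the loss separates into two factors. The cosine is the cost of the finite radius and disappears as $r$ grows. The factor $1/\sqrt\nu$ is the cost of meshing, and no fixed radius removes it. Neither factor depends on the degrees or on the size of the network.

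**Remark 1** (What must be hidden). The upper bounds hold even if all susceptances and voltages are public and the voltages lie in an arbitrarily narrow band. Their proof changes only droop gains outside one ball. It does use the fact that the droop gains may take any positive values.

**Remark 2** (Worst case and individual cases). The optimal rules need not be better on every network. With a flat voltage profile, for example, $d_i>\sum_kb_{ik}$, so proportional weights succeed however close $\rho$ is to one. One may run several rules and accept when one of them passes on all lines.

**Remark 3** (Angle–voltage coupling). Suppose all line angles satisfy $\cos\theta_{ik}>0$, and add them to the records. Replace $b_{ik}$ by $b_{ik}/\cos\theta_{ik}$ in (1), leaving $B_{ii}$ unchanged. By [5, Theorems 1 and 2, Corollary 1], the fully coupled linearization is stable, modulo a common phase shift, if the resulting matrix $\operatorname{diag}(d_i)-(b_{ik})$ is positive definite. On trees this condition is also necessary. Our rules therefore certify the coupled model with the same levels, measured by the modified $\rho$. The upper bounds persist because their examples have zero angles.

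## 4 Longer Cycles in Meshed Networks

Cycles with more than two nodes are not needed for stability, but they enter the indices of [1]. Weights that satisfy (3) can violate them by favoring one direction around a loop. The next theorem measures the resulting loss.

**Theorem 3** (Cycle levels). *Consider networks satisfying Assumption 1. In (i) and (ii), suppose all degrees are at most $\Delta$, where $\Delta\ge3$.*

*(i) The radius-one rule*

$$
\zeta_{ik}=\frac{S_{ik}^{\,x}}{\sum_{l\in\mathcal N_i}S_{il}^{\,x}},
\qquad
x=\frac{4\Delta}{4\Delta-3+\sqrt{4\Delta-3}},
\tag{9}
$$

*has cycle level $\bar\beta_1(\Delta)$, which is optimal in the worst case.*

*(ii) There is a constant $C_\Delta$ such that, for all $r\ge2$, the rule of Theorem 2(i) with a suitable target has cycle level $\bar\beta_r(\Delta)\exp(-C_\Delta r^{-3}\log^3r)$. Consequently, for fixed $\Delta$, the infimum of $\beta_r^{\rm cyc}$ over these topologies is*

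$$
\frac{2\sqrt{\Delta-1}}{\Delta}\Big(1-\frac{\pi^2}{2r^2}+O\big(r^{-3}\log^3r\big)\Big).
\tag{10}
$$

*(iii) For every $r\ge0$, the infimum of $\beta_r^{\rm cyc}$ over planar $2$-sparse topologies of unrestricted degree is zero.*

The proof is in Section 7.4. Rule (9) has the power-law form proposed in [1], with $b_{ik}$ replaced by $b_{ik}/\sqrt{d_k}$. Thus one extra number per neighbor raises the guarantee from $1/\Delta$ to more than $1/\sqrt\Delta$. The exponent equals $1$ for $\Delta=3$ and $14/15$ for $\Delta=7$.

On the topologies in (iii), Theorem 2 gives $\beta_r^{\rm line}\ge\cos(\pi/(r+2))/\sqrt2$. For $r\ge1$, omitting the longer cycles therefore improves the guarantee by an unbounded factor.

## 5 Numerical Illustration

Table 1 evaluates the formulas of Theorem 2. No simulation is involved.

**Table 1.** Optimal worst-case line levels.

| Topologies | $r=0$ | $r=1$ | $r=2$ | $r=3$ | $r\to\infty$ |
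|---|---|---|---|---|---|
| Radial | 0 | 0.50 | 0.71 | 0.81 | 1 |
| $2$-sparse | 0 | 0.35 | 0.50 | 0.57 | 0.71 |
| $\Delta=3$ | 0.33 | 0.67 | 0.78 | 0.83 | 0.94 |
| $\Delta=4$ | 0.25 | 0.58 | 0.69 | 0.75 | 0.87 |
| $\Delta=10$ | 0.10 | 0.35 | 0.45 | 0.50 | 0.60 |

As an example, take the four-node path with $b_{12}=b_{34}=10$, $b_{23}=1$, voltages $(1.1,1,1,1.1)$, and droop gains $(0.01,2,2,0.01)$, all in per unit. Then $d_1=d_4\approx101.8$, $d_2=d_3=10.5$, and $\rho\approx0.357$.

Proportional weights give $\gamma_{23}\gamma_{32}\approx1.10$, so they fail for every partition. Rule (9) with $\Delta=3$ gives a largest cycle product of about $0.161$. The global Perron weights give $\rho^2\approx0.128$.

## 6 Conclusions

For lossless reciprocal networks, we determined the level that locally computed weights can guarantee in the line certificate. The answer is exact for each topology of girth above $2r+2$, and in the worst case over degree-bounded and sparse topologies. In these settings, no other test with the same data has a better guarantee.

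Two quantities are not determined exactly. For an individual topology with short cycles, Theorem 1 only bounds the optimal line level from both sides. For $r\ge2$, the worst-case cycle level at degree $\Delta\ge3$ is found only up to the error in Theorem 3(ii), and we do not know whether it equals $\bar\beta_r(\Delta)$.

## 7 Appendix (Proofs of Theorems 1–3)

### 7.1 Auxiliary Results

The first lemma is a quantitative form of the well-posedness of (6) for walk-summable models [11].

**Lemma 1** (Message bounds). *If $\rho(\hat{\boldsymbol S})\le1-\varepsilon$ with $\varepsilon>0$, then $a^t_{ik}$ is nonincreasing in $t$, and for all $t$*

$$
\varepsilon\le\alpha^t_i\le a^t_{ik}\le1,\qquad
\hat S_{ik}^2\le(1-\varepsilon)\,a^t_{ik}a^t_{ki}.
$$

**Proof.** Let $\boldsymbol y>0$ be a Perron vector and put $z_{ik}:=\hat S_{ik}y_k/y_i$. Then $\sum_kz_{ik}\le1-\varepsilon$ and $z_{ik}z_{ki}=\hat S_{ik}^2$.

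Suppose $0\le m^t_{ik}\le z_{ik}$ for all $(i,k)$, as holds at $t=0$. Then $\alpha_i^t\ge\varepsilon$, and $a^t_{ik}=1-\sum_{l\ne k}m^t_{il}$ lies in $[z_{ik}+\varepsilon,1]$. Hence $0\le m^{t+1}_{ik}\le\hat S_{ik}^2/z_{ki}=z_{ik}$, which closes the induction. The last inequality of the lemma follows from $z_{ik}\le a^t_{ik}-\varepsilon\le(1-\varepsilon)a^t_{ik}$.

Finally, the map $m^t\mapsto m^{t+1}$ preserves order and $m^1\ge m^0$. So $m^t$ is nondecreasing and $a^t$ is nonincreasing. $\square$

**Lemma 2** (Realization). *Every weighting with $\rho(\boldsymbol W)=1$ is the matrix $\boldsymbol S$ of a network with any prescribed pairwise distinct positive voltages.*

**Proof.** Let $\boldsymbol W\boldsymbol y=\boldsymbol y>0$. Set $b_{ik}:=W_{ik}y_iy_kV_iV_k$ and $d_i:=y_i^2V_i^2$, so that $\boldsymbol S=\boldsymbol W$. Since $d_i=\sum_kb_{ik}V_i/V_k$ and $V_i/V_k>2-V_k/V_i$, condition (2) holds. $\square$

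### 7.2 Proof of Theorem 1

Write $\beta_r=\beta_r(\mathcal G)$, and let $A_{ik}(\omega)$ denote the sum in (4).

*Part (i), lower bounds.* Let $\omega$ be optimal in (4), and let $\boldsymbol y>0$ be a unit Perron vector of a weighting $\boldsymbol W$. The vectors with entries $y^e_i:=\sqrt{\omega_i(e)}\,y_i$ are supported on $\mathcal B_r(e)$, and $\sum_e\|\boldsymbol y^e\|_2^2=1$. Therefore

$$
\max_e\rho(\boldsymbol W_e)\ge\sum_e(\boldsymbol y^e)^\top\boldsymbol W\boldsymbol y^e
=\sum_{i,k}W_{ik}A_{ik}(\omega)y_iy_k\ge\beta_r\,\rho(\boldsymbol W).
\tag{11}
$$

Let line $e$ accept when $\rho(\boldsymbol S_e)<\beta_r$. By (11) this is a valid test. It has level $\beta_r$ because $\rho(\boldsymbol S_e)\le\rho$.

*Part (i), upper bounds.* Fix $\beta>\beta_r$. The functions $A_{ik}$ are concave and continuous. By the minimax theorem, there is a probability vector $p$ on $\mathcal E$ with $\max_\omega\sum_{\{i,k\}}p_{ik}A_{ik}(\omega)<\beta$. By continuity we may take $p>0$.

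For $\boldsymbol z\ge0$, let $\Phi(\boldsymbol z)$ be the same maximum over nonnegative $\omega_i$ of total mass $z_i$, under the same support constraints. The function $\Phi$ is concave and positively homogeneous. A supergradient $\boldsymbol\mu$ at $\boldsymbol 1$ therefore satisfies

$$
\Phi(\boldsymbol z)\le\boldsymbol\mu^\top\boldsymbol z\quad(\boldsymbol z\ge0),\qquad\sum_i\mu_i=\Phi(\boldsymbol 1)<\beta .
$$

For $\boldsymbol u\ge0$ supported on one ball $\mathcal B_r(e)$, the choice $\omega_i(e)=z_i=u_i^2$ gives

$$
\sum_{\{i,k\}\in\mathcal E}p_{ik}u_iu_k\le\sum_i\mu_iu_i^2 .
\tag{12}
$$

Taking $\boldsymbol u$ supported on a line $\{i,k\}$, with $u_i=1$ and $u_k$ small, shows that $\mu_i>0$.

Put $W_{ik}:=p_{ik}/(2\sqrt{\mu_i\mu_k})$. By (12), $\rho(\boldsymbol W_e)\le1$ for all $e$. The Rayleigh quotient at $(\sqrt{\mu_i})_i$ gives $\rho(\boldsymbol W)\ge1/\sum_i\mu_i>1/\beta$. Together with (11), this proves the second equality in (5).

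Now rescale $\boldsymbol W$ so that $\rho(\boldsymbol W)=1$, and hence $\rho(\boldsymbol W_e)<\beta$ for all $e$. Realize it by Lemma 2. Any test must reject this network at some line $e$. Let $k_{\mathrm Q_j}\to0$ for all $j\notin\mathcal B_r(e)$. The records in $\mathcal B_r(e)$ do not change, so $e$ still rejects. However, $d_j\to\infty$ outside the ball, so $\rho\to\rho(\boldsymbol W_e)<\beta$. Thus no test has level $\beta$.

*A common step for (ii) and (iii).* Fix $0<\beta<\beta_r$ and a network with $\rho<\beta$. Suppose that, for each line $e$, the nodes $i\in\mathcal B_r(e)$ have numbers $u^e_{ik}\ge0$ with

$$
\sum_ku^e_{ik}\le1,\qquad u^e_{ik}u^e_{ki}\ge\hat S_{ik}^2\quad\text{for all lines }\{i,k\}\subset\mathcal B_r(e).
\tag{13}
$$

With $\omega$ optimal in (4), set $\zeta_{ik}:=\sum_e\omega_i(e)u^e_{ik}$. Then $\sum_k\zeta_{ik}\le1$, and the Cauchy–Schwarz inequality gives

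$$
\sqrt{\zeta_{ik}\zeta_{ki}}\ge A_{ik}(\omega)\,\hat S_{ik}\ge\frac{\beta_r}{\beta}S_{ik}>S_{ik}.
$$

It remains to compute such numbers locally.

*Part (ii).* By the girth condition, $\mathcal B_r(e)$ induces a tree. For a node $i$ in it at distance $r-t$ from $e$, let $i'$ be its neighbor toward $e$. If $i$ is an endpoint of $e$, let $i'$ be the other endpoint. Set

$$
u^e_{ii'}:=a^t_{ii'},\qquad u^e_{ik}:=m^t_{ik}\quad(k\ne i').
$$

These numbers sum to one, are nonnegative by Lemma 1, and use only records within distance $t\le r$ of $i$.

On the line $e=\{i,k\}$, the product in (13) is $a^r_{ik}a^r_{ki}\ge\hat S_{ik}^2$. Any other line of the ball joins a node $i$ at distance $r-t$ to a node $k$ at distance $r-t+1$. Its product is $m^t_{ik}a^{t-1}_{ki}=\hat S_{ik}^2$. Hence $\beta_r^{\rm line}\ge\beta_r$, and part (i) gives equality.

*Part (iii).* Each node of $\mathcal B_r(e)$ sees the whole ball within radius $2r+1$. It can therefore compute the positive Perron vector $\boldsymbol y$ of $\boldsymbol S_e$, extended by zero. The numbers $u^e_{ik}:=\hat S_{ik}y_k/y_i$ satisfy (13) because $\rho(\boldsymbol S_e)<\beta$. $\square$

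### 7.3 Proof of Theorem 2

*Achievability.* Let $\rho<\beta$. By Lemma 1, the weights (7) are nonnegative and sum to at most one. They can be rewritten as

$$
\zeta_{ik}=c_{ik}\sum_{t=0}^r\varphi_t^2a^t_{ik}+(1-c_{ik})\sum_{t=0}^{r-1}\varphi_{t+1}^2\frac{\hat S_{ik}^2}{a^t_{ki}} .
\tag{14}
$$

Apply the Cauchy–Schwarz inequality to $\zeta_{ik}\zeta_{ki}$ as follows. For $t<r$, pair each $a^t$ in one factor with its reciprocal in the other. Pair the two terms $a^r$ with each other, and use Lemma 1. This gives

$$
\frac{\sqrt{\zeta_{ik}\zeta_{ki}}}{\hat S_{ik}}\ge
\Big(\sqrt{c_{ik}(1-c_{ki})}+\sqrt{c_{ki}(1-c_{ik})}\Big)\sum_{t<r}\varphi_t\varphi_{t+1}+\sqrt{c_{ik}c_{ki}}\;\varphi_r^2 ,
\tag{15}
$$

with strict inequality if $c_{ik}c_{ki}>0$.

Extend the formula for $\varphi_t$ to $t=-1$ and $t=r+1$. Multiplying $\varphi_{t-1}+\varphi_{t+1}=2\varphi_t\cos\vartheta$ by $\varphi_t$ and summing over $0\le t\le r$ yields

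$$
2\sum_{t<r}\varphi_t\varphi_{t+1}+\varphi_r\varphi_{r+1}=2\cos\vartheta .
\tag{16}
$$

In case (i), $\varphi_r=\sqrt q\,\varphi_{r+1}$ by (8), so the right-hand side of (15) equals $\bar\beta_r(\Delta)$. In case (ii), $\varphi_{r+1}=0$ and $\{c_{ik},c_{ki}\}=\{0,1/\nu\}$, so it equals $\cos\vartheta/\sqrt\nu$. In both cases (3) follows for the stated targets.

*Sharpness of (i).* Finite connected $\Delta$-regular graphs of arbitrarily large girth exist [16]. Take one of girth above $2r+2$, and let $\boldsymbol W$ be its adjacency matrix, so that $\rho(\boldsymbol W)=\Delta$.

Assign the value $q^{t/2}\varphi_t$ to the nodes at distance $r-t$ from a line $e$. By the sine recurrence and (8), this is a positive eigenvector of $\boldsymbol W_e$ with eigenvalue $2\sqrt q\cos\vartheta_r$. Hence (5) gives $\beta_r^{\rm test}\le\bar\beta_r(\Delta)$.

*Sharpness of (ii).* The complete $M$-ary tree of depth $h$ has spectral radius $2\sqrt M\cos(\pi/(h+2))$. Replace each node by $\nu$ copies and each line by a complete bipartite graph. This multiplies the spectral radius by $\nu$. Each node now has at most $\nu$ parents and at most $\nu M$ children.

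If $\nu>1$, pass to a finite connected covering graph of girth above $2r+2$, which exists because free groups are residually finite. The spectral radius is unchanged, since the Perron vector lifts. Assigning each line to its child end shows that the resulting graph is $\nu$-sparse. Let $\boldsymbol W$ be its adjacency matrix.

Orient the lines of the tree $\mathcal B_r(e)$, other than $e$, away from $e$. Those directed from a parent to a child form a forest of height at most $r$ and branching at most $\nu M$. The remaining lines, including $e$, form a graph of degree at most $\nu+1$. Therefore

$$
\frac{\rho(\boldsymbol W_e)}{\rho(\boldsymbol W)}\le
\frac{2\sqrt{\nu M}\cos(\pi/(r+2))+\nu+1}{2\nu\sqrt M\cos(\pi/(h+2))}.
$$

Let $M,h\to\infty$ and apply (5). $\square$

### 7.4 Proof of Theorem 3

**Part (i).** Put $\beta:=\bar\beta_1(\Delta)$ and $\kappa:=\Delta\beta$. Then $\kappa^2=\kappa+q$ and $x=2\Delta/(2q+\kappa)$. Since $\kappa\ge2$, we have $0<x\le1$.

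Let $\rho<\beta$ and $Z_i:=\sum_l\hat S_{il}^{\,x}$. Around any directed cycle,

$$
\prod\frac{S_{ik}}{\zeta_{ik}}=\prod\beta\hat S_{ik}^{\,1-x}Z_i=\prod\beta\hat S_{ik}^{\,1-x}\sqrt{Z_iZ_k}.
$$

We show that every factor on the right is below one.

Fix a line and write $s:=\hat S_{ik}$. We have $\sum_{l\ne k}\hat S_{il}^2=1-a^1_{ik}$, and this sum has at most $q$ terms. Concavity of $u\mapsto u^{x/2}$ gives

$$
Z_i\le s^x+q^{1-x/2}(1-a^1_{ik})^{x/2}.
$$

By Lemma 1, $2\ge a^1_{ik}+a^1_{ki}>2s$. Using $\sqrt{Z_iZ_k}\le(Z_i+Z_k)/2$ and concavity again, we obtain

$$
s^{1-x}\sqrt{Z_iZ_k}<g(s):=s+q^{1-x/2}s^{1-x}(1-s)^{x/2}.
$$

The function $g$ is concave on $(0,1)$, because the exponents $1-x$ and $x/2$ are nonnegative with sum at most one. At $s_*:=1/\kappa$ we have $1-s_*=qs_*^2$, and hence

$$
g(s_*)=\Delta s_*=1/\beta,\qquad g'(s_*)=\Delta-x(q+\kappa/2)=0 .
$$

Thus $g\le1/\beta$, as required. Optimality follows from Theorem 2(i).

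**Part (ii).** In this part, $C$ and the constants implied by $O$ and $\asymp$ depend only on $\Delta$. Put

$$
L:=\log r,\qquad\varepsilon:=r^{-3},\qquad\bar\beta:=\bar\beta_r(\Delta),\qquad n_t:=1+\min\{t,r-t\}.
$$

Run the rule with target $\beta$ on a network with $\rho\le(1-\varepsilon)\beta$. Fix a directed cycle, and let $\langle\cdot\rangle$ denote the average over its directed lines $(i,k)$. We will show that

$$
\Big\langle\log\frac{\zeta_{ik}}{\bar\beta\,\hat S_{ik}}\Big\rangle\ge-\frac{CL^3}{r^3}.
\tag{17}
$$

The cycle certificate then holds whenever $\beta<\bar\beta\exp(-CL^3/r^3)$. The factor $1-\varepsilon$ is absorbed by enlarging the constant.

*Step 1: the sine profile.* Write $(r+2)\vartheta_r=\pi-\delta$. Equation (8) becomes $\sqrt q\sin\delta=\sin(\delta+\vartheta_r)$. Since $q\ge2$, this forces $\delta<\pi/2$ and $(\sqrt q-1)\sin\delta\le\vartheta_r$. Hence $\delta=O(1/r)$, and

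$$
\vartheta_r=\frac\pi r+O(r^{-2}),\qquad\varphi_t\asymp\frac{n_t}{r^{3/2}},\qquad|\varphi_{t+1}-\varphi_t|\le\frac{C}{r^{3/2}}.
$$

The first estimate, together with (17) and Theorem 2(i), gives (10).

Define $p_r:=\varphi_r^2/(\Delta\bar\beta)$ and, for $t<r$,

$$
p_t:=\frac{2\sqrt q\,\varphi_t\varphi_{t+1}}{\Delta\bar\beta},\qquad
\sigma_t^*:=\log\frac{q\,\varphi_{t+1}^2}{\varphi_t^2}.
$$

By (16), $\sum_{t=0}^rp_t=1$. The estimates above give $p_t\asymp n_t^2/r^3$ and $|\sigma^*_t-\log q|\le C/n_t$.

*Step 2: a bound on each line.* For a directed line $(i,k)$, set

$$
\sigma_t:=\log\frac{a^t_{ik}a^t_{ki}}{\hat S_{ik}^2},\qquad
\eta_t:=\log\frac{a^t_{ik}}{a^t_{ki}},\qquad
H(u):=\log\cosh\frac u2 .
$$

By Lemma 1, $\sigma_t$ is positive and nonincreasing, $1-e^{-\sigma_t}\ge\varepsilon$, and $\sigma_0-\sigma_r\le6L$. Also $\eta_0=0$. In these variables, (14) reads

$$
\frac{\zeta_{ik}}{\bar\beta\,\hat S_{ik}}=\sum_{t<r}p_t\,e^{\eta_t/2}\cosh\frac{\sigma_t-\sigma_t^*}{2}+p_r\,e^{(\eta_r+\sigma_r)/2}.
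$$

Jensen's inequality and $\sigma_r>0$ give

$$
\log\frac{\zeta_{ik}}{\bar\beta\,\hat S_{ik}}\ge\frac12\sum_{t\le r}p_t\eta_t+\sum_{t<r}p_tH(\sigma_t-\sigma_t^*).
\tag{18}
$$

The first sum changes sign when the line is reversed. We show that, around a cycle, the second sum compensates for almost all of it.

*Step 3: cancellation around the cycle.* Define

$$
\Psi(\sigma):=\int_{\log q}^{\sigma}\Big|\frac1{e^v-1}-\frac1{q-1}\Big|\,dv,\qquad
J_t:=\Psi(\sigma_{t-1})-\Psi(\sigma_t)\ge0 .
$$

For $t\ge1$, let $u:=\log(a^t_{ik}a^{t-1}_{ki}/\hat S_{ik}^2)$ and $u':=\log(a^{t-1}_{ik}a^t_{ki}/\hat S_{ik}^2)$. Both lie in $[\sigma_t,\sigma_{t-1}]$, and $u-u'=\eta_t-\eta_{t-1}$. By (6), $\alpha^t_i=a^t_{ik}(1-e^{-u})$ and $\alpha^t_k=a^t_{ki}(1-e^{-u'})$. Hence

$$
\log\frac{\alpha_i^t}{\alpha_k^t}=\eta_t+\int_{u'}^u\frac{dv}{e^v-1}
=\frac{q\eta_t-\eta_{t-1}}{q-1}+E_t,\qquad|E_t|\le J_t .
$$

The left-hand side averages to zero around the cycle. Thus $|\langle\eta_t\rangle|\le|\langle\eta_{t-1}\rangle|/q+\langle J_t\rangle$, and so $|\langle\eta_t\rangle|\le\sum_{j=1}^tq^{j-t}\langle J_j\rangle$. Since $n_t\le(1+t-j)n_j$ for $t\ge j$, it follows that

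$$
\sum_{t\le r}p_t|\langle\eta_t\rangle|\le\frac{C}{r^3}\Big\langle\sum_{j=1}^rn_j^2J_j\Big\rangle .
\tag{19}
$$

*Step 4: absorbing the error.* We need two estimates on each line. The first is

$$
\sum_{j=1}^rJ_j\le\frac{\sigma_0-\sigma_r}{q-1}-\log(1-e^{-\sigma_r})\le9L .
\tag{20}
$$

For the second, note that $H(u)\asymp\min\{u^2,|u|\}$. On $[\tfrac12\log q,\infty)$, the integrand of $\Psi$ is bounded and Lipschitz, and it vanishes at $\log q$. Hence $|\Psi(\sigma)|\le CH(\sigma-\log q)$ on that interval. If instead $\sigma_t<\tfrac12\log q$, then $|\Psi(\sigma_t)|\le-\log(1-e^{-\sigma_t})\le3L$, while $H(\sigma_t-\log q)$ is bounded away from zero. In both cases, for $t<r$,

$$
|\Psi(\sigma_t)|\le CL\,H(\sigma_t-\log q)\le CL\big(H(\sigma_t-\sigma_t^*)+n_t^{-2}\big).
\tag{21}
$$

The last step uses $H(u+u')\le C(H(u)+u'^2)$ and Step 1.

Let $K\ge3$ be a constant to be chosen, and put $N:=KL\ge2$ and $w_t:=\max\{n_t^2-N^2,0\}$. Then $n_t^2\le N^2+w_t$ and $w_0=w_r=0$. Moreover, $|w_{t+1}-w_t|\le3n_t$, and this difference vanishes unless $n_t\ge N/2$. In that case $n_tL\le2n_t^2/K$. Summation by parts, (20), (21), and $\sum_t1/n_t\le CL$ now give

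$$
\sum_{j=1}^rn_j^2J_j\le9N^2L+\sum_{t<r}(w_{t+1}-w_t)\Psi(\sigma_t)
\le9K^2L^3+CL^2+\frac CK\sum_{t<r}n_t^2H(\sigma_t-\sigma_t^*),
$$

with $C$ independent of $K$.

Insert this bound into (19), and average (18) over the cycle. Since $p_t\asymp n_t^2/r^3$, for $K$ large enough the term containing $1/K$ is dominated by the second sum in (18). What remains is (17).

**Part (iii).** Take the complete $M$-ary tree of odd depth $h\ge2r+3$, and join every leaf to the root. This graph is planar: add a vertex adjacent to the root and all leaves in the outer face of the tree, and contract it into the root. It is $2$-sparse, since each line can be assigned to its deeper end. It is also bipartite, with the classes given by the parity of the depth.

Fix $v\in(1,2)$. Give nodes of even depth the voltage $1$ and nodes of odd depth the voltage $v$. Give susceptance $1$ to the tree lines and to the added line of one leaf, to be selected below. Give the other added lines susceptance $M^{-h}$. The total susceptance at each node is then at most $M+2$.

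We have $\xi_0:=\sqrt{(2-v)(2-1/v)}<1$. Fix $\xi\in(\xi_0,1)$, and set

$$
d_i=\frac{\xi}{\xi_0}M(2-v)\ \text{ at even depth},\qquad
d_i=\frac{\xi}{\xi_0}M(2-1/v)\ \text{ at odd depth}.
$$

For large $M$ these values satisfy (2). Lines of unit susceptance have $S_{ik}=1/(\xi M)$. The added lines form a star, so

$$
\rho\le\frac{2\sqrt M+2}{\xi M}.
$$

Fix $M$ so that this bound is as small as desired. The bound does not depend on $h$.

Consider any rule of radius $r$. The selection of the leaf affects only the records of the root and the leaves. The weights at depths $r+1,\dots,h-r-1$ are therefore independent of it. Descend from the root, and at each of these depths move to a child of weight at most $1/M$. Select the leaf reached in this way, and return to the root along its added line. Around this cycle,

$$
\prod\frac{S_{ik}}{\zeta_{ik}}\ge(\xi M)^{-h-1}M^{h-2r-1}=\xi^{-h-1}M^{-2r-2}.
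$$

This exceeds one when $h$ is large, and the required $h$ does not depend on the rule. $\square$
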